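# Polylogarithmic-time linear algebra for one-dimensional spectral methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized algorithm is given for $n\times n$ matrices that are built, by sums, products, adjoints and inverses, from piecewise polynomial diagonal matrices and from Toeplitz and Hankel matrices with piecewise trigonometric polynomial symbols. These matrices are dense in general. They include the ultraspherical discretizations of ordinary differential equations with piecewise polynomial, possibly discontinuous, coefficients. Any one entry, any one singular value and, in the Hermitian case, any one eigenvalue is computed to within $\varepsilon$. The expected number of bit operations is polynomial in $\log n$, $\log(1/\varepsilon)$, the length of the formula and $\log\kappa$, where $\kappa$ bounds the inverses occurring in the formula. The determinant is computed to relative accuracy $\varepsilon$ at the same cost if $\kappa$ also bounds the inverse of the matrix. The output is always correct, and nothing is assumed about turning points, spectral gaps or monotonicity of the symbols. The corresponding problem in two dimensions is shown to be PSPACE-hard.

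## 1. Introduction

A solver for a spectral discretization with $n$ unknowns is usually called optimal when its cost is proportional to $n$. The ultraspherical method of Olver and Townsend [23] attains this for

$$a^N(x)u^{(N)}+\cdots+a^1(x)u'+a^0(x)u=f\quad\text{on }[-1,1],\qquad \mathcal Bu=\mathbf c. \tag{1.1}$$

It takes $O(m^2n)$ operations when the coefficients are polynomials of degree about $m$. Two difficulties remain: a singular perturbation makes $n$ very large, and a rough coefficient makes the matrix dense. In both cases the matrix may still have a short description, and often only a few numbers are wanted from it, such as a point value or an eigenvalue. We show that such numbers can be computed at a cost polynomial in $\log n$.

We work with the following class of matrices. Indices run from $0$ to $n-1$, and a complex number is called rational if its real and imaginary parts are.

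**Definition 1.1.** A *generator* is a matrix $E\otimes G$, where $E$ is a rational $q\times q$ matrix and the $n\times n$ matrix $G$ is of one of two kinds.

* A diagonal matrix $\operatorname{diag}(p(0),\ldots,p(n-1))$, where $p$ is a polynomial with rational coefficients on each of finitely many intervals of indices.
* A Toeplitz matrix $\mathcal T[a]=(\hat a_{j-k})$ or a Hankel matrix $\mathcal H[a]=(\hat a_{j+k})$. Here $\hat a_m$ are the Fourier coefficients of a function $a$ on the unit circle which is a Laurent polynomial with rational coefficients on each of finitely many arcs. At each end point $e^{i\theta}$ of an arc, either $\theta/\pi$ or $\cos\theta$ is rational.

A *formula* combines generators with common $q$ and $n$ by sums, products, adjoints and inverses. Its *length* is the number of bits needed to write it, with integers such as $n$ in binary and polynomials as full lists of coefficients.

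**Theorem 1.2.** *Let $M$ be given by a formula of length $\ell$ in which every inverse exists and has $2$-norm at most $\kappa$, where $\kappa\ge2$. Let $0<\varepsilon<1/2$. A randomized algorithm, whose output is always correct, computes each of the following in an expected number $(\ell+\log(\kappa/\varepsilon))^{O(1)}$ of bit operations:*

1. *a number $w$ with $|e^w/\det M-1|\le\varepsilon$, provided that also $\|M^{-1}\|\le\kappa$;*
2. *the trace, or any specified entry, of $M$ to within $\varepsilon$;*
3. *the $j$th singular value of $M$ or, if $M$ is Hermitian, its $j$th eigenvalue, to within $\varepsilon$, for any specified $j$.*

*The exponent is an absolute constant, and $\kappa$ need not be supplied.*

For a formula without inverses, parts 2 and 3 involve no conditioning hypothesis. For example, the matrix

$$M_{jk}=\frac{\sin(\pi(j-k)/3)}{\pi(j-k)}\quad(j\ne k),\qquad M_{kk}=\frac13+\frac{k^2}{n^2}, \tag{1.2}$$

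is dense, is not Toeplitz and has a discontinuous symbol. Theorem 1.2 gives any one of its eigenvalues to $d$ decimal places in expected time $(d+\log n)^{O(1)}$.

For differential equations we obtain the following.

**Corollary 1.3.** *In (1.1), let $a^0,\ldots,a^N,f$ be piecewise polynomials. Let each of the $N$ boundary conditions prescribe a linear combination of values $u^{(\lambda)}(x)$, with $\lambda\le N$ and $x\in[-1,1]$. Suppose that all the data are rational and, together with $n>N$, occupy $\ell$ bits. Let $A_n$ be the $n\times n$ ultraspherical matrix of [23].*

*Then any singular value of $A_n$ can be computed to within $\varepsilon$ in expected time $(\ell+\log(1/\varepsilon))^{O(1)}$. If $\|A_n^{-1}\|\le\kappa$ with $\kappa\ge2$, then any Chebyshev coefficient of the discrete solution, or its value at a rational point of $[-1,1]$ included in the data, can be computed to within $\varepsilon$ in expected time $(\ell+\log(\kappa/\varepsilon))^{O(1)}$.*

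The proof has five ingredients.

1. Sums of exponentials turn a dense formula into a block tridiagonal matrix, and so into a recurrence $y(t+1)=A(t)y(t)$ with rational $A$.
2. Away from a few points, this recurrence is very close to the time-one map of a differential equation.
3. A singular value decomposition, taken along a suitable complex direction, produces a slowly varying matrix $P$ with distinct eigenvalues and $P(t+1)A(t)\approx A(t)P(t)$.
4. The last equation is linear in $P$, so regularized least squares finds a solution. Its eigenvectors decouple the recurrence over a long interval of indices.
5. The decoupled recurrence gives determinants. Determinants give traces, and traces count eigenvalues.

The first step produces blocks of size at least of order $\log^2n$. A bound exponential in the block size would therefore be worse than dense linear algebra. The main work is to keep every estimate polynomial in the block size, however the characteristic roots of the recurrence cluster or cross.

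After reviewing earlier work, we prove the existence of $P$ in section 2. In section 3 we compute it and evaluate block tridiagonal determinants. Theorem 1.2 is proved in section 4 and Corollary 1.3 in section 5. The last section shows that the theorem cannot be expected to extend to two dimensions, and lists open questions.

**Remark.** These are complexity results. The exponent is large and has not been optimized, and no claim is made about speed at practical values of $n$.

### 1.1. Existing techniques

#### 1.1.1. Direct solvers

The adaptive QR algorithm of [23] has linear cost for a fixed bandwidth. Chen and Olver [9] give a linear-cost QR factorization of banded-plus-semiseparable matrices. Shen, Wang and Xia [26] use low off-diagonal rank to solve dense spectral systems at nearly linear cost. These methods visit every index, so they cost at least $n$ even when a single number is wanted.

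#### 1.1.2. Toeplitz asymptotics

For a banded Toeplitz matrix, the characteristic polynomial can be evaluated in $O(\log n)$ arithmetic operations [5]. Asymptotic formulas are known for Toeplitz determinants with singular symbols [12]. They are known for individual eigenvalues when the symbol has a special shape, such as a single maximum and minimum [6, 13], and fast eigenvalue algorithms have been based on such expansions [15].

With variable coefficients, the theory of Kac, Murdock and Szegő [19] and of generalized locally Toeplitz sequences [16] treats an algebra similar to that of Definition 1.1. It describes the limiting distribution of the spectrum. Theorem 1.2 locates each eigenvalue, for each $n$ and to any accuracy.

#### 1.1.3. Recurrences and phase functions

The $n$th term of a fixed recurrence with polynomial coefficients can be found in about $\sqrt n$ arithmetic operations [7]. Discrete WKB theory gives asymptotic solutions under hypotheses on the characteristic roots [11]. For differential equations with distinct characteristic roots, the phase function solvers of Aubry and Bremer [1] and Hu and Bremer [18] have running times that are observed to be independent of frequency.

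Like [18], we use a cyclic vector, though only in the analysis. Splitting a system by solutions of its commutator equation is the eigenring method of computer algebra [27], and approximate solutions of that equation underlie adiabatic theory [21]. We also borrow the interpolation of maps by flows [3] and the use of indefinite quadratic forms to prove dichotomies [10].

#### 1.1.4. Quantum algorithms

Duong and Hosters [14] give a quantum ultraspherical method which, with quantum access to the data, prepares the preconditioned solution state at polylogarithmic cost. For piecewise polynomial data and polynomially bounded $\|A_n^{-1}\|$, Corollary 1.3 gives individual coefficients and point values at polylogarithmic cost on a classical computer.

## 2. Recurrences and commutator equations

In this section and the next, $\ell$ exceeds a suitable absolute constant, and $K$ is an integer accuracy parameter with $2\ell\le K\le2^\ell$. We write

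$$X\lesssim y\quad\text{if}\quad\|X\|\le\exp(\ell^{O(1)})\,y,$$

and $x\gtrsim1$ if $1/x\lesssim1$. The implied constants **do not depend on $K$**. Thus an error $\lesssim2^{-K}$ becomes negligible when $K$ is a large enough power of $\ell$.

Norms are Euclidean or spectral, and $D(t,\rho)$ is an open disc. An identity on a disc that involves both $t$ and $t+1$ is asserted where both points lie in the disc.

### 2.1. Generic discs

**Definition 2.1.** Let $J$ be a compact real interval of length at most $2^\ell$. A property holds for *generic discs on $J$* if there are a number $2\le\Lambda\le K^{O(1)}$ and a set $\Sigma\subset\mathbb C$ of $K^{O(1)}$ points, including the end points of $J$, such that it holds for every $D(t,\rho)$ with

$$t\in J,\qquad 1\le\rho\le\operatorname{dist}(t,\Sigma)/\Lambda .$$

Two such properties hold simultaneously for generic discs. By increasing $\Lambda$, we may require the property on a concentric disc $K^{O(1)}$ times as large. On an interval of length $K^{O(1)}$ the definition is satisfied vacuously.

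**Lemma 2.2.** *Suppose that $\mathcal P$ holds for generic discs on $J$. Suppose that, whenever $\mathcal P$ holds for $D(t_0,R)$, the property $\mathcal Q$ holds for generic discs on $[t_0-R/8,t_0+R/8]$, with uniform constants. Then $\mathcal Q$ holds for generic discs on $J$.*

*Proof.* Let $\Sigma,\Lambda$ belong to $\mathcal P$, and consider the points of $J$ at distance at least $\Lambda$ from $\Sigma$. Among those whose distance lies in $[2^j,2^{j+1})$, choose a maximal $2^j/(8\Lambda)$-separated set. Over all $j$ this gives $O(\ell\Lambda|\Sigma|)$ points $t_0$. With $R=\operatorname{dist}(t_0,\Sigma)/\Lambda$, the intervals $[t_0-R/8,t_0+R/8]$ cover the points considered. Take the union of their exceptional sets with $\Sigma$, and the largest of all the constants $\Lambda$. ∎

**Lemma 2.3.** *Let $f\lesssim1$ be holomorphic on $D(t_0,3s)$, where $1\le s\lesssim1$ and $f(t_0)\gtrsim1$. Then $f$ has $\ell^{O(1)}$ zeros in $D(t_0,2s)$. Moreover, $f\gtrsim1$ at the points of $D(t_0,s)$ at distance at least $1$ from these zeros.*

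*Proof.* Jensen's formula bounds the number of zeros. Write $f=Bg$, where $B$ is their Blaschke product for $D(t_0,2s)$. At the stated points each factor of $B$ has modulus at least $1/(3s)$. The function $\log(\sup|f|/|g|)$ is nonnegative and harmonic on $D(t_0,2s)$, and is at most $\ell^{O(1)}$ at $t_0$. Harnack's inequality gives $g\gtrsim1$ on $D(t_0,s)$. ∎

### 2.2. A normal form

The next lemma treats differential equations and recurrences together. The diagonal entries of $\Xi$ may be repeated and may differ greatly in size.

**Lemma 2.4.** *Let $\delta$ be either $d/dt$ or the shift $(\delta y)(t)=y(t+1)$. Let $A\lesssim1$ be a holomorphic $m\times m$ matrix on $D(t_0,R)$, where $t_0\in\mathbb R$, $1\le R\le2^\ell$ and $m\le\ell^{O(1)}$. For the shift, assume also $A^{-1}\lesssim1$. Let $\ell^{-O(1)}\le\eta\le1/2$.*

*Then, for generic discs on $[t_0-R/8,t_0+R/8]$, a holomorphic substitution $y=Uw$ turns $\delta y=Ay$ into*

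$$\delta w=(I+F(t))\,\Xi\,w,\qquad\|F(t)\|\le\eta. \tag{2.1}$$

*Here $F$ is holomorphic, $\Xi$ is constant and diagonal, $U^{\pm1}\lesssim1$ and $\Xi^{\pm1}\lesssim1$. The last bound does not depend on $\eta$.*

*Proof.* We may assume $R\ge16m$.

*Reduction to a scalar equation.* For a row vector $c(t)$, put $\nabla c=c'+cA$ in the differential case and $\nabla c=c(t+1)A(t)$ for the shift. Then $\delta(cy)=(\nabla c)y$. Let $e_0,\ldots,e_{m-1}$ be the coordinate vectors, and put $e_m=e_0$. We choose a polynomial $c\lesssim1$ of degree at most $m$ such that

$$(\nabla^jc)(t_0)=e_j^\top,\qquad0\le j\le m.$$

For the shift, interpolate the values $c(t_0+j)=e_j^\top(A(t_0+j-1)\cdots A(t_0))^{-1}$. In the differential case, take the Taylor polynomial of $\sum_{j\le m}e_j^\top Y(t)^{-1}(t-t_0)^j/j!$, where $Y'=AY$ and $Y(t_0)=I$. Its coefficients are $\lesssim1$, because $\|Y^{-1}\|\le3$ on a disc of radius $\gtrsim1$.

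Let $\Omega$ have rows $c,\ldots,\nabla^{m-1}c$. Then $\Omega\lesssim1$ and $\nabla^mc\lesssim1$ on $D(t_0,3R/4)$. Where $\Omega$ is invertible, $\Omega y$ satisfies a system with a companion matrix $C(t)$, whose last row is $(\nabla^mc)\Omega^{-1}$. Its characteristic polynomial $p(t,\xi)$ satisfies $p(t_0,\xi)=\xi^m-1$.

*Variation of the roots.* The functions

$$\det\Omega,\qquad p(t,0)\det\Omega,\qquad(\det\Omega)^{2m-2}\operatorname{disc}_\xi p$$

are holomorphic and $\lesssim1$ on $D(t_0,3R/4)$, and have modulus at least $1$ at $t_0$. Apply Lemma 2.3 with $s=R/4$. Let $\Sigma$ consist of the resulting zeros and the points $t_0\pm R/8$.

Take $t_1$ in the interval with $d=\operatorname{dist}(t_1,\Sigma)\ge2$. On $D(t_1,d/2)$ we have $\Omega^{-1}\lesssim1$, and the roots $\xi_i(t)$ of $p$ are simple and holomorphic. They satisfy $e^{-H}\le|\xi_i(t)|\le e^H$ with $1\le H\le\ell^{O(1)}$.

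Write $\xi_i=\xi_i(t_1)$. The Borel–Carathéodory inequality gives $|\log(\xi_i(t)/\xi_i)|\le16H\rho/d$ for $|t-t_1|\le\rho\le d/4$. Hence, on generic discs,

$$|\xi_i(t)-\xi_i|\le\frac{\eta^2}{16m^3}|\xi_i|. \tag{2.2}$$

*Choice of a constant basis.* Start from the closed discs with centres $\xi_i$ and radii $\eta|\xi_i|/(4m)$. Whenever two discs meet, replace them by a disc containing both, with radius at most the sum of their radii. This ends with disjoint discs $D_b$, with centres $\zeta_b$ and radii $\rho_b$. We have $\rho_b\le\frac\eta4(|\zeta_b|+\rho_b)$, so $\rho_b\le\eta|\zeta_b|/2$. In particular $e^{-H}/2\le|\zeta_b|\le2e^H$.

Put $p_1=p(t_1,\cdot)$ and $g=p(t,\cdot)/p_1-1$. On each circle $\partial D_b$ we have $|\xi-\xi_i|\ge\eta|\xi_i|/(4m)$ for all $i$. So (2.2) gives there

$$|g|\le\Bigl(1+\frac{\eta}{4m^2}\Bigr)^m-1\le\frac\eta{2m}. \tag{2.3}$$

The matrix $C(t)^\top$ represents multiplication by $\xi$ modulo $p(t,\xi)$ on polynomials $u$ of degree less than $m$. In terms of $f=u/p_1$, this map is

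$$f\mapsto\bigl(\xi f-\lambda(f)\bigr)-\lambda(f)g,\qquad\lambda(f)=\lim_{\xi\to\infty}\xi f(\xi). \tag{2.4}$$

Split $f=\sum_bf_b$ by partial fractions, with the poles of $f_b$ in $D_b$. Define a Hilbert norm by

$$f_b=\sum_{k\ge1}c_{b,k}\Bigl(\frac{\rho_b}{\xi-\zeta_b}\Bigr)^k,\qquad\|f\|^2=\sum_{b,k}|c_{b,k}|^2,$$

and put $\Xi f=\sum_b\zeta_bf_b$.

On $f_b$, the first term of (2.4) acts as $\zeta_b$ plus $\rho_b$ times the backward shift of the sequence $(c_{b,k})_k$. It therefore differs from $\Xi f$ by at most $\frac\eta2\|\Xi f\|$.

For the second term, $\lambda(f)=\sum_b\rho_bc_{b,1}$, so $|\lambda(f)|\le\sqrt m\,\|\Xi f\|$. The function $g_b$ is the negative-frequency part of $g$ on $\partial D_b$. By (2.3) and Parseval's identity, $\|g\|\le\eta/(2\sqrt m)$. Thus (2.4) equals $(I+F)\Xi$ with $\|F\|\le\eta$.

Choose an orthonormal basis adapted to the splitting, so that $\Xi$ is diagonal. The change from the monomial basis is $\lesssim1$, since $p_1\gtrsim1$ on the circles $\partial D_b$. Its inverse is $\lesssim1$ by Cauchy's estimate for $u=fp_1$, since $|f|\le\sqrt m\,\|f\|$ on $|\xi|=4e^H$. Transposing gives $\Xi(I+F^\top)$, and conjugating by $\Xi$ gives the form (2.1). ∎

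### 2.3. Differential equations

From now on $r\le2\ell$. We write $\Phi(t,s)$ for the propagator of a system $y'=Cy$.

**Lemma 2.5.** *Let $C\lesssim1$ be a holomorphic $r\times r$ matrix on $D(t_0,R)$, with $t_0,R$ as in Lemma 2.4. For generic discs on $[t_0-R/8,t_0+R/8]$, the equation*

$$P'=CP-PC \tag{2.5}$$

*has a solution $P\lesssim1$ with eigenvalues $1,\ldots,r$.*

*Proof.* Regard (2.5) as a system of dimension $m=r^2$, and apply Lemma 2.4 with $\eta=1/(4m)$. On a generic disc $D(t_1,\rho)$ it takes the form (2.1), with $\Xi=\operatorname{diag}(\xi_j)$.

Modulo $\pi$, there are at most $m$ directions $\omega$ for which some $\omega\xi_j$ is purely imaginary. The middle of the largest gap gives $|\omega|=1$ with $|\operatorname{Re}(\omega\xi_j)|\ge|\xi_j|/m$ for all $j$. Define

$$\mathcal N(w)=\sum_j|\xi_j||w_j|^2,\qquad\mathcal Q(w)=\sum_j\operatorname{sgn}(\operatorname{Re}\omega\xi_j)\,|\xi_j||w_j|^2 .$$

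Consider a path, parametrized by arc length $s$, whose unit tangent is within $1/(4m)$ of $\omega$. Along it, every solution of (2.1) satisfies

$$\frac{d\mathcal Q}{ds}\ge2\Bigl(\frac1m-\frac1{4m}-\eta\Bigr)\|\Xi w\|^2=\frac{\|\Xi w\|^2}m,\qquad\Bigl|\frac{d\mathcal N}{ds}\Bigr|\le4\|\Xi w\|^2 .$$

Put $t_\pm=t_1\pm\omega\rho/2$. If $|t-t_1|\le\rho/(16m)$, the broken line from $t_-$ through $t$ to $t_+$ is such a path. Integrating, and using $|\mathcal Q|\le\mathcal N$, we obtain

$$\mathcal N(w(t))\le(1+4m)\bigl(\mathcal N(w(t_-))+\mathcal N(w(t_+))\bigr). \tag{2.6}$$

It remains to find a solution of (2.5) with the required eigenvalues that is bounded at both $t_-$ and $t_+$. Take the singular value decomposition $\Phi(t_+,t_-)=\sum_j\sigma_ju_jv_j^*$, and set

$$P(t)=\Phi(t,t_-)\Bigl(\sum_{j=1}^rj\,v_jv_j^*\Bigr)\Phi(t,t_-)^{-1}.$$

This solves (2.5) and has eigenvalues $1,\ldots,r$. Also $P(t_+)=\sum_jj\,u_ju_j^*$, so $\|P(t_\pm)\|=r$. Now (2.6) and the bounds on $U^{\pm1}$ and $\Xi^{\pm1}$ give $P\lesssim1$ on $D(t_1,\rho/(16m))$. The factor $16m$ is absorbed in $\Lambda$. ∎

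### 2.4. Recurrences

A recurrence cannot be propagated in a complex direction. We therefore interpolate it by a flow.

**Lemma 2.6.** *Let $\Xi=\operatorname{diag}(\xi_1,\ldots,\xi_r)$ with $\Xi^{\pm1}\lesssim1$. There are $\eta\ge\ell^{-O(1)}$ and $2\le b\le\ell^{O(1)}$, depending only on $r$ and this bound, with the following property. If $F$ is holomorphic and $\|F\|\le\eta$ on $D(t_1,\rho+(K+1)b)$, then there is a holomorphic $C\lesssim1$ on $D(t_1,\rho+b)$ such that*

$$\Phi(t+1,t)-(I+F(t))\Xi\lesssim2^{-K}\quad\text{on }D(t_1,\rho).$$

*Proof.* Place a branch cut in the largest gap between the arguments of the $\xi_j$. This gives $\xi_j=e^{d_j}$ with $|d_j|\le\ell^{O(1)}$ and $|\operatorname{Im}(d_i-d_j)|\le2\pi-2\pi/r$. For $\operatorname{Re}z\ge0$, the quantity $|1-e^{-z}|$ is at least a constant times $\min(1,\operatorname{dist}(z,2\pi i\mathbb Z))$. Hence, for some $\ell^{-O(1)}\le\mu\le1$,

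$$\varphi_{ij}:=\int_0^1e^{(1-s)d_i+sd_j}\,ds\qquad\text{satisfies}\qquad|\varphi_{ij}|\ge\mu\max(|\xi_i|,|\xi_j|).$$

We seek $C=\operatorname{diag}(d_j)+X$, and measure $X$ on a disc by

$$|X|_*=\sup_t\max_{i,j}\frac{|X_{ij}(t)|}{w_{ij}},\qquad w_{ij}=\min(1,|\xi_j/\xi_i|).$$

Note that $w_{ij}\max(|\xi_i|,|\xi_j|)=|\xi_j|$.

Expand $\Phi(t+1,t)=\Xi+\sum_{k\ge1}\Phi_k$ in powers of $X$ by iterating Duhamel's formula. The $(i,j)$ entry of $\Phi_k$ is a sum over paths $j=i_0,\ldots,i_k=i$ of integrals over $0<s_1<\cdots<s_k<1$. Each integrand is $\prod_lX_{i_li_{l-1}}(t+s_l)$ times an exponential of modulus at most $\max_l|\xi_{i_l}|$. Telescoping up to the maximizing index gives

$$\prod_lw_{i_li_{l-1}}\le\frac{|\xi_j|}{\max_l|\xi_{i_l}|}.$$

So $(\Phi_k)_{ij}$ is a $k$-linear form in $X$ of norm at most $|\xi_j|r^{k-1}/k!$.

Define

$$\mathcal G(X)_{ij}(t)=X_{ij}(t)-\varphi_{ij}^{-1}\bigl[\Phi(t+1,t)-(I+F(t))\Xi\bigr]_{ij}.$$

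Then $|\mathcal G(0)|_*\le\eta/\mu$, and the linear part of $\mathcal G$ is

$$\varphi_{ij}^{-1}\int_0^1e^{(1-s)d_i+sd_j}\bigl(X_{ij}(t)-X_{ij}(t+s)\bigr)\,ds.$$

Suppose that $|X|_*,|\tilde X|_*\le x\le1/r$ on a disc. Use Cauchy's estimate for the linear part and the multilinear bounds for $k\ge2$. On the disc with radius smaller by $b$, we obtain

$$|\mathcal G(X)-\mathcal G(\tilde X)|_*\le\frac1\mu\Bigl(\frac1{b-1}+2rx\Bigr)|X-\tilde X|_*,$$

where the norm on the right is taken on the original disc.

Choose $b=1+4/\mu$, $x=\mu/(8r)$ and $\eta=\mu x/2$. The Lipschitz constant is then $1/2$. The iterates $X_0=0$, $X_{k+1}=\mathcal G(X_k)$ satisfy $|X_k|_*\le x$ on discs that shrink by $b$ at each step. Moreover $|\mathcal G(X_K)-X_K|_*\le2^{-K}x$ on $D(t_1,\rho)$. Since $\varphi_{ij}\lesssim1$, the choice $X=X_K$ proves the lemma. ∎

**Theorem 2.7.** *Let $A=\hat A/a$, where $\hat A$ is an $r\times r$ matrix polynomial, $a$ is a scalar polynomial and $a\det\hat A\not\equiv0$. Suppose that their coefficients are rational and occupy $\ell^{O(1)}$ bits. Let $J\subset[0,2^\ell]$. Then, for generic discs on $J$, we have $a^{\pm1},A^{\pm1}\lesssim1$, and there is a holomorphic $P\lesssim1$ with eigenvalues $1,\ldots,r$ such that*

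$$P(t+1)A(t)-A(t)P(t)\lesssim2^{-K}. \tag{2.7}$$

*Proof.* The leading coefficients of $a$ and $\det\hat A$ are $\gtrsim1$. Hence $a^{\pm1},A^{\pm1}\lesssim1$ at points $|t|\le2^{\ell+1}$ at distance at least $1$ from their zeros, and so on generic discs.

Apply Lemma 2.4 for the shift, with the $\eta$ of Lemma 2.6. This choice is legitimate because the bound on $\Xi^{\pm1}$ does not depend on $\eta$. By Lemmas 2.2 and 2.6, on generic discs there are $U$ and $C$ with $U^{\pm1},C\lesssim1$ and

$$U(t+1)^{-1}A(t)U(t)-\Phi(t+1,t)\lesssim2^{-K}.$$

Lemmas 2.2 and 2.5 then give, on generic discs, a solution $P_0\lesssim1$ of (2.5) with eigenvalues $1,\ldots,r$. It satisfies $P_0(t+1)\Phi(t+1,t)=\Phi(t+1,t)P_0(t)$. Take $P=UP_0U^{-1}$. ∎

## 3. Fast linear algebra for block tridiagonal matrices

The constructions of section 2 are never carried out by the algorithm. It needs only to know that the linear equation (2.7) has a good solution.

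We use the standard facts that the following take polynomial time in the bit model:

* exact linear algebra with rational numbers and with univariate rational functions, and isolation of the real roots of polynomials [2];
* approximation of the complex roots of polynomials [24];
* evaluation of elementary functions to a given precision [8].

Set $K=4\ell^c$, where the integer $c$ is a sufficiently large absolute constant.

### 3.1. Diagonalization on one interval

Let $A$ and $J$ be as in Theorem 2.7, with $r\ge2$. Let $\mathcal I$ be the set of integers in $[t_1-h,t_1+h]\subset J$, where the end points are integers and $h\ge K^2$.

Identify a matrix polynomial with its vector of coefficients in the variable $\tau=(t-t_1)/(16h)$. On matrix polynomials of degree at most $K$, define the linear map

$$\mathcal RX=X(t+1)\hat A(t)-\hat A(t)X(t).$$

**Algorithm 1** (diagonalization on $\mathcal I$).

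1. Form $S=(I+2^K\mathcal R^*\mathcal R)^{-1}$. Draw a vector $x$ with independent entries uniform in $\{1,\ldots,4r^4\}$, and put $X=Sx$.
2. Approximate the eigenvalues of $X(t_1)$ to within $2^{-K}$ by rational numbers $\mu_1,\ldots,\mu_r$. Put $\Pi_i(t)=\prod_{j\ne i}(X(t)-\mu_jI)/(\mu_i-\mu_j)$.
3. Let the $i$th column of $V(t)$ be the column of $\Pi_i(t)$ that is longest at $t_1$.
4. Let $\Delta(t)$ be the diagonal part of $V(t+1)^{-1}A(t)V(t)$.
5. Call $k\in\mathcal I$ *certified* if $a(k)$, $\det V(k)$, $\det V(k+1)$ and $\det\Delta(k)$ are nonzero and, in the Frobenius norm,

$$\|V(k+1)\Delta(k)V(k)^{-1}-A(k)\|_F\le2^{-K/4}. \tag{3.1}$$

If two of the $\mu_i$ coincide, or if $\det V\equiv0$, nothing is certified.

All the objects formed are rational and have length $K^{O(1)}$. After denominators are cleared, the conditions in step 5 are sign conditions on real polynomials in $k$. So the certified set is found exactly, as a list of intervals, in time $K^{O(1)}$.

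**Lemma 3.1.** *If the conclusion of Theorem 2.7 holds on $D(t_1,64h)$, then with probability at least $3/4$ all but at most $K$ elements of $\mathcal I$ are certified.*

*Proof.* Let $P_K$ be the Taylor polynomial of $P$ of degree $K$ at $t_1$. By Cauchy's estimate, $P_K\lesssim1$ and $P-P_K\lesssim2^{-K}$ for $|\tau|\le2$. Then (2.7) and Parseval's identity give $\mathcal RP_K\lesssim2^{-K}$. The singular value decomposition of $\mathcal R$ shows that

$$\|S\|\le1,\qquad\|\mathcal RS\|\le2^{-K/2},\qquad\|(I-S)v\|\le2^{K/2}\|\mathcal Rv\|.$$

Hence $SP_K-P_K\lesssim2^{-K/2}$. Also, for every draw of $x$ and all $|\tau|\le1$,

$$X(t)\lesssim1,\qquad X(t+1)A(t)-A(t)X(t)\lesssim2^{-K/2}. \tag{3.2}$$

*The eigenvalues are separated.* The discriminant of the characteristic polynomial of $(Sx)(t_1)$ is a homogeneous polynomial in $x$ of degree $e=r(r-1)$. At $x=P_K$ its modulus is at least $1/2$. It has at most $(r^2(K+1))^e\lesssim1$ monomials, so one of them has a coefficient $\gtrsim1$.

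We use a quantitative form of Schwartz's argument [25]. First fix the variables that do not occur in this monomial. By homogeneity, its coefficient is unchanged. Then substitute the remaining variables, of which there are at most $e$, one at a time.

Suppose that a univariate polynomial of degree at most $e$ has a coefficient of modulus $\gamma$. By Lagrange interpolation, its modulus is at least $\gamma/((e+1)(4r^4+1)^e)$ at all but $e$ points of $\{1,\ldots,4r^4\}$. At each substitution, apply this to the coefficient of the part of the monomial that remains. With probability at least $1-e^2/(4r^4)\ge3/4$, the discriminant is $\gtrsim1$. We assume this event, so that $\mu_i-\mu_j\gtrsim1$ for $i\ne j$.

*The eigenvalues are nearly constant.* Let $f(t)$ be a coefficient of the characteristic polynomial of $X(t)$. It has degree at most $rK$, and (3.2) gives $f(t+1)-f(t)\lesssim2^{-K/2}$ for $|\tau|\le1$. This disc has radius $s=16h\ge2rK$. With maxima taken over it, Bernstein's inequalities give

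$$|f(t+1)-f(t)-f'(t)|\le\frac12\Bigl(1+\frac1s\Bigr)^{rK}\frac{rK}s\max|f'|\le\frac12\max|f'|.$$

Therefore $f'\lesssim2^{-K/2}$, and so $f(t)-f(t_1)\lesssim2^{-K/2}$. The Cayley–Hamilton theorem now gives, for $|\tau|\le1$,

$$V(t)\lesssim1,\qquad X(t)V(t)-V(t)\operatorname{diag}(\mu_i)\lesssim2^{-K/2}. \tag{3.3}$$

*The eigenvectors are independent.* Up to an error $\lesssim2^{-K}$, the $\Pi_i(t_1)$ are the spectral projectors of $X(t_1)$. These are $\lesssim1$, and each has a column of length at least $r^{-1/2}$. Applying the $i$th projector to $V(t_1)v$ bounds $|v_i|$, and shows that $V(t_1)^{-1}\lesssim1$.

Apply Lemma 2.3 to $\det V$ with $s=4h$. For all but $\ell^{O(1)}$ integers $k\in\mathcal I$, both $V(k)^{-1}$ and $V(k+1)^{-1}$ are $\lesssim1$. For such $k$, (3.2) and (3.3) show that $V(k+1)^{-1}A(k)V(k)$ commutes with $\operatorname{diag}(\mu_i)$ up to an error $\lesssim2^{-K/2}$. Its off-diagonal entries are therefore $\lesssim2^{-K/2}$. For large $c$ this gives (3.1), and $\Delta(k)$ is invertible because $A(k)^{-1}\lesssim1$. ∎

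### 3.2. Adaptive subdivision

Start with the set of all integers in $J$. If an interval has $h<K^2$, stop and leave its elements uncertified. Otherwise run Algorithm 1. Stop if at most $K$ elements are uncertified, and bisect the interval if not.

At each depth, an interval can fail the hypothesis of Lemma 3.1 only if its centre is within $64h\Lambda$ of $\Sigma$. There are $K^{O(1)}$ such intervals. The expected number $\nu_j$ of intervals at depth $j$ therefore satisfies

$$\nu_{j+1}\le2\bigl(\nu_j/4+K^{O(1)}\bigr).$$

The depth is $O(\ell)$. In expected time $K^{O(1)}$, we thus divide the integers of $J$ into individually listed uncertified indices and *runs* $[\alpha,\beta)$. On each run, (3.1) holds with a single pair $V,\Delta$.

If the subdivision exceeds twice this bound on its expected time, we restart it. Each attempt succeeds with probability at least $1/2$, and the output then always has size $K^{O(1)}$.

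On a run the recurrence is diagonal, and only scalar products remain.

**Lemma 3.2.** *Let $f$ be a polynomial with rational coefficients and no integer zero in $[\alpha,\beta)$. A logarithm of $\prod_{k=\alpha}^{\beta-1}f(k)$ can be computed to within $2^{-p}$ in time polynomial in $p$ and the lengths of $f,\alpha,\beta$.*

*Proof.* Approximate the roots of $f$ and subdivide dyadically towards them. This gives polynomially many single integers and intervals, where the half-length of each interval is at most half the distance from its centre $t_1$ to the roots. On such an interval, the Taylor series of $\log(f(t)/f(t_1))$ has rational coefficients, and its remainder after $j$ terms is at most $2^{-j}\deg f$. Sum the Taylor polynomial over the integers by Faulhaber's formula, and add the appropriate multiple of $\log f(t_1)$. ∎

### 3.3. The determinant

**Theorem 3.3.** *Let $W$ be the $qn\times qn$ block tridiagonal matrix defined by*

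$$(Wx)_k=W^-(k)x_{k-1}+W^0(k)x_k+W^+(k)x_{k+1},\qquad x_{-1}=x_n=0,$$

*where the blocks are piecewise polynomial in $0\le k<n$ with rational coefficients. Suppose that this description has length at most $\ell$ and that $\|W^{-1}\|\le2^\ell$. Then a logarithm of $\det W$ can be computed to within $2^{-\ell}$ in expected time $\ell^{O(1)}$, with an output that is always correct.*

*Proof.* We use repeatedly that, for matrices of order $\nu$,

$$\Bigl|\frac{\det(X+E)}{\det X}-1\Bigr|\le(1+\|X^{-1}\|\|E\|)^\nu-1. \tag{3.4}$$

*Invertible off-diagonal blocks.* Let the positive integer $Q$ be a common denominator of the data. Add $sI$ to $W^\pm(k)$, where $s=2^{-\ell^{O(1)}}$ is a rational number so small that $Qs<1$, that $\|W^{-1}\|$ at most doubles, and that the change (3.4) is negligible.

Before this change, the eigenvalues of $QW^\pm(k)$ are algebraic integers, and $-Qs$ is not one. So the new blocks are invertible for every $k$. Their inverses are $\lesssim1$, being rational matrices of length $\ell^{O(1)}$.

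*A first order system.* Put $r=2q$ and

$$A(k)=\begin{pmatrix}0&I\\-W^+(k)^{-1}W^-(k)&-W^+(k)^{-1}W^0(k)\end{pmatrix}.$$

On each polynomial piece, $A$ satisfies the hypotheses of Theorem 2.7. Let $\mathbf A$ be the matrix of the system

$$B_0y_0+B_1y_n=g,\qquad y_{k+1}-A(k)y_k=f_k\quad(0\le k<n), \tag{3.5}$$

where $B_0=\operatorname{diag}(I,0)$ and $B_1=\operatorname{diag}(0,I)$. Eliminating $y_n$ and the upper halves of the other $y_k$ leaves a system with matrix $W$. Hence $\mathbf A^{-1}\lesssim1$.

Eliminating $y_1,\ldots,y_n$ instead gives

$$\det\mathbf A=\det\bigl(B_0+B_1A(n-1)\cdots A(0)\bigr)=\det X_n,$$

where $X_k$ is the matrix solution of the homogeneous three-term recurrence with $X_{-1}=0$ and $X_0=I$. Replacing the first block column of $W$ by $W(X_k)_{k<n}$ does not change the determinant. The new column vanishes except for its last block, $-W^+(n-1)X_n$. Moving it to the end gives a block triangular matrix, and hence the known identity [20]

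$$\det W=(-1)^{qn}\det\mathbf A\prod_{k=0}^{n-1}\det W^+(k).$$

Lemma 3.2 evaluates the product. It remains to find $\det\mathbf A$.

*Elimination of the runs.* Apply section 3.2 to each piece. At each certified index, replace $A(k)$ by $V(k+1)\Delta(k)V(k)^{-1}$, and call the resulting matrix $\tilde{\mathbf A}$. By (3.1), $\|\tilde{\mathbf A}-\mathbf A\|\le2^{-K/4}$. For large $c$, we have $\tilde{\mathbf A}^{-1}\lesssim1$ and the change (3.4) is negligible.

Eliminating the interior unknowns of a run $[\alpha,\beta)$ preserves the determinant and leaves the block row

$$y_\beta-V(\beta)\Theta V(\alpha)^{-1}y_\alpha,\qquad\Theta=\operatorname{diag}(\theta_i)=\prod_{k=\alpha}^{\beta-1}\Delta(k).$$

Lemma 3.2 gives logarithms of the $\theta_i$, which may themselves be enormous. Label each $i$ as *large* or *small*, in such a way that $|\theta_i|\ge1/2$ in the first case and $|\theta_i|\le2$ in the second. Let $\Theta_+$ be diagonal, with entry $\theta_i$ for large $i$ and $1$ for small $i$. Rescale the block row to

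$$\Theta_+^{-1}V(\beta)^{-1}y_\beta-\Theta_+^{-1}\Theta V(\alpha)^{-1}y_\alpha. \tag{3.6}$$

Together with the boundary row and the uncertified rows, these form a matrix $\mathbf A_0$ of order $K^{O(1)}$, and

$$\det\tilde{\mathbf A}=\det\mathbf A_0\prod_{\text{runs}}\det V(\beta)\det\Theta_+ .$$

*Conditioning of the reduced system.* Given a right-hand side $v$ for (3.6), split it as $v_{\rm large}+v_{\rm small}$ according to the labels. In the full system with matrix $\tilde{\mathbf A}$, place the source $V(\alpha+1)\Delta(\alpha)v_{\rm large}$ at $k=\alpha$ and the source $V(\beta)v_{\rm small}$ at $k=\beta-1$. The solution satisfies

$$V(\beta)^{-1}y_\beta-\Theta V(\alpha)^{-1}y_\alpha=\Theta v_{\rm large}+v_{\rm small}=\Theta_+v .$$

Do this for every run, and keep the right-hand sides of the other rows. The solution of the reduced system is then a restriction of the solution of the full system. The values of $V^{\pm1}$ and $\Delta$ used here are rational matrices of length $K^{O(1)}$. Hence $\|\mathbf A_0^{-1}\|\le\exp(K^{O(1)})$.

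By (3.4), it now suffices to compute the entries of $\mathbf A_0$ to $K^{O(1)}$ binary places and take the exact determinant of the result. The entries of $\Theta_+^{-1}$ and $\Theta_+^{-1}\Theta$ have modulus at most $2$, so they are obtained to this accuracy from the logarithms of the $\theta_i$.

The error bounds use only the certified inequality (3.1). The random choices therefore affect the running time but not the correctness of the result. ∎

## 4. Dense matrices and their eigenvalues

Let $Z$ be the $n\times n$ lower shift matrix, which is the Toeplitz matrix with symbol $z$. Let $E_k=e_ke_k^\top$, which is a piecewise constant diagonal matrix. Call a formula *elementary* if in each of its generators $G$ is diagonal, $Z$ or $Z^\top$.

### 4.1. Toeplitz and Hankel matrices

The following is an instance of approximation by sums of exponentials [4].

**Lemma 4.1.** *A generator of length $\ell$ is within $2^{-p}$ in norm of an elementary formula whose inverses have norm at most $n$. This formula can be constructed in time $(\ell+p)^{O(1)}$.*

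*Proof.* We first approximate $1/m=\int_0^1s^{m-1}ds$ for all integers $m\ge1$ at once. Let $p'$ be a precision parameter, and discard $[1-2^{-p'-1},1]$. Split the rest of $[0,1]$ into $O(p')$ intervals, each at most half as long as its distance from $1$.

On each interval, interpolate at $p'+1$ equally spaced interior points. Since $|s^{m-1}|\le1$ on the unit disc, Cauchy's estimate bounds the interpolation error by $2^{-p'-1}$. Integration gives $O(p'^2)$ rational nodes $s_\nu\in(0,1)$ and rational weights $w_\nu$ with

$$\Bigl|\frac1m-\sum_\nu w_\nu s_\nu^{m-1}\Bigr|\le2^{-p'},\qquad m\ge1. \tag{4.1}$$

Let $d$ bound the degrees of the Laurent polynomials in the symbol $a$. Integration over the arcs gives

$$\hat a_m=\sum_\zeta\sum_{|j|\le d}c_{\zeta,j}\frac{\zeta^{-m}}{m-j},\qquad m>d,$$

where $\zeta$ runs over the end points and the $c_{\zeta,j}\lesssim1$ are explicit. Insert (4.1) with $p'=(\ell+p)^{O(1)}$, and round to polynomially many bits. We obtain polynomially many rational numbers $\gamma_\nu,\sigma_\nu$, with $|\sigma_\nu|\le1$, such that

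$$\Bigl|\hat a_m-\sum_\nu\gamma_\nu\sigma_\nu^m\Bigr|\le\frac{2^{-p}}{n(1+\|E\|)},\qquad d<m\le2n.$$

Negative $m$ are treated in the same way.

The lower triangular Toeplitz matrix with entries $\sigma^{j-k}$ is $(I-\sigma Z)^{-1}$, and it has norm at most $n$. The Hankel matrix with entries $\sigma^{j+k}$ is $(I-\sigma Z)^{-1}E_0(I-\sigma Z^\top)^{-1}$. Finally, the entries with $|m|\le d$ are corrected to the same accuracy by rational multiples of $Z^j$, $(Z^\top)^j$ and $Z^jE_0(Z^\top)^k$, with $j,k\le d$. ∎

### 4.2. Reduction to block tridiagonal form

We use the standard linearization of noncommutative formulas (see [17]), keeping track of norms.

**Lemma 4.2.** *Let $M$ be an invertible elementary formula of length at most $\ell$. Suppose that $M^{-1}$ and all inverses in the formula have norm at most $2^\ell$. In time $\ell^{O(1)}$ one can construct piecewise polynomial block tridiagonal matrices $W,W'$, with inverses $\lesssim1$, such that*

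$$\det M=(-1)^{qn}\det W'/\det W .$$

*Proof.* Move all adjoints onto the generators. We write each subformula as $BW^{-1}C$. Here $W$ is an array of $n\times n$ tridiagonal matrices with piecewise polynomial diagonals, and $B,C$ are arrays of multiples of the identity. The rules are as follows.

| Subformula | $W$ | $B$ | $C$ |
|---|---|---|---|
| generator $G$ | $\begin{pmatrix}I&-G\\0&I\end{pmatrix}$ | $(I,0)$ | $\binom0I$ |
| $M_1+M_2$ | $\begin{pmatrix}W_1&0\\0&W_2\end{pmatrix}$ | $(B_1,B_2)$ | $\binom{C_1}{C_2}$ |
| $M_1M_2$ | $\begin{pmatrix}W_1&-C_1B_2\\0&W_2\end{pmatrix}$ | $(B_1,0)$ | $\binom0{C_2}$ |
| $M_1^{-1}$ | $\begin{pmatrix}W_1&C_1\\B_1&0\end{pmatrix}$ | $(0,-I)$ | $\binom0I$ |

For a product, the off-diagonal block of $W^{-1}$ is $(W_1^{-1}C_1)(B_2W_2^{-1})$. For an inverse,

$$W^{-1}=\begin{pmatrix}W_1^{-1}&0\\0&0\end{pmatrix}-\begin{pmatrix}W_1^{-1}C_1\\-I\end{pmatrix}M_1^{-1}\begin{pmatrix}B_1W_1^{-1}&-I\end{pmatrix}.$$

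All subformulas have norm at most some $\Gamma$ with $2\le\Gamma\lesssim1$. Put $\beta=\max(1,\|BW^{-1}\|,\|W^{-1}C\|)$. For a generator, $\beta$ and $\|W^{-1}\|$ are at most $2\Gamma$. Each of the other rules gives

$$\beta\le2\Gamma\max_i\beta_i,\qquad\|W^{-1}\|\le\sum_i\|W_i^{-1}\|+4\Gamma\max_i\beta_i^2 .$$

There are at most $\ell$ steps, so $\beta\lesssim1$ and then $W^{-1}\lesssim1$.

Let $W$ belong to $M$ and $W'$ to $M^{-1}$. The Schur complement formula gives $\det W'=\det W\det(-M)$. Ordering both the rows and the columns by the index $0\le k<n$ makes the two matrices block tridiagonal. ∎

### 4.3. Determinants, traces and eigenvalues

*Proof of Theorem 1.2.* Suppose first that $\kappa$ is known. Increase $\ell$ so that $\kappa/\varepsilon\le2^\ell$. Let $\nu=qn$, and let $\Gamma\lesssim1$ be a power of two, at least $2$, that bounds the norms of all subformulas.

*Determinants.* Replace each generator by its approximation from Lemma 4.1. As long as no norm more than doubles, each sum, product or inverse multiplies the error by at most $O(\Gamma^2)$. So $M$ changes by $\lesssim2^{-p}$. For a suitable $p=\ell^{O(1)}$, no inverse exceeds $2\kappa$, and the change (3.4) in the determinant is at most $\varepsilon/4$. Lemma 4.2 and Theorem 3.3, with $\ell$ replaced by a fixed power of itself, prove part 1.

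*Traces and entries.* If $0<s\nu\Gamma\le1/2$, then $\|(I+sM)^{-1}\|\le2$ and

$$|\det(I+sM)-1-s\operatorname{tr}M|\le(s\nu\Gamma)^2 .$$

Take $s$ of order $\varepsilon/(\nu\Gamma)^2$, and apply part 1 with accuracy of order $s\varepsilon$. This gives the trace. An entry of $M$ is the trace of $M(E\otimes e_ke_j^\top)$ for a matrix unit $E$, and

$$e_ke_j^\top=E_k(I-Z)^{-1}E_0(I-Z^\top)^{-1}E_j .$$

This proves part 2.

*Eigenvalues.* Let $M$ be Hermitian, with eigenvalues $\lambda_1\le\cdots\le\lambda_\nu$. Following Newman [22], put

$$g(s)=\prod_{i=0}^p(s+2^{-i})^p,\qquad\phi(s)=\frac{g(s)^2}{g(s)^2+g(-s)^2}.$$

For real $s$ we have $0\le\phi(s)\le1$ and $\phi(-s)=1-\phi(s)$, and the denominator is at least $g(0)^2$. If $2^{-p}\le s\le1$, some $2^{-i}$ is within a factor of two of $s$. Hence $|g(-s)/g(s)|\le3^{-p}$ and $\phi(s)\ge1-9^{-p}$.

Choose $p=\ell^{O(1)}$ with $2^{-p}\le\varepsilon/(4\Gamma)$ and $9^{-p}\le1/(8\nu)$. For $|x|\le\Gamma$ we obtain

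$$\#\{i:\lambda_i\le x-\tfrac\varepsilon2\}-\tfrac18\le\operatorname{tr}\phi\Bigl(\frac{xI-M}{2\Gamma}\Bigr)\le\#\{i:\lambda_i\le x+\tfrac\varepsilon2\}+\tfrac18 .$$

When $x$ is rational of polynomial length, the middle term is the trace of a formula of polynomial length whose inverses are $\lesssim1$. Compute it to within $1/8$ by part 2. If the result exceeds $j-1/2$, then $\lambda_j\le x+\varepsilon/2$. Otherwise $\lambda_j>x-\varepsilon/2$. Bisection in $x$ finds $\lambda_j$ to within $\varepsilon$.

Singular values follow from the eigenvalues of $M^*M$, computed to within $\varepsilon^2/4$. This proves part 3.

*Unknown $\kappa$.* Treat the inverses from the innermost outwards, ending with $M^{-1}$ in part 1. For each, compute the smallest singular value of the matrix to be inverted to within $2^{-p}$, for $p=1,2,4,\ldots$. Stop when the computed value exceeds $2^{1-p}$. The inverse then has norm at most $2^p$, and $p=O(\log\kappa)$. ∎

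**Remark.** Since $\|\mathcal T[a]\|,\|\mathcal H[a]\|\le n\|a\|_{L^1}$, the same proof admits any fixed symbol for which a piecewise Laurent polynomial within $2^{-p}$ in $L^1$ can be computed in time $p^{O(1)}$. The constants then depend on the symbol. An example is the fractional difference symbol $|1-z|^\alpha$ with rational $\alpha>-1$. One discards an arc of length $2^{-O(p)}$ about $1$, and uses Taylor polynomials of degree $O(p)$ on $O(p)$ geometrically graded arcs.

## 5. Discretization of differential equations

In [23], the equation (1.1) is represented by an operator $\mathcal L$. It takes the Chebyshev coefficients of $u$ to the coefficients of the left-hand side in the ultraspherical basis $C^{(N)}$. The matrix $A_n$ consists of the first $n$ columns of the $N$ boundary rows and of the first $n-N$ rows of $\mathcal L$. We show that it is given by a short formula.

*Proof of Corollary 1.3.* Work with matrices of order $n'=n+N$. The conversion operators of [23] have the sections

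$$\mathcal S_0=(I-(Z^\top)^2)\operatorname{diag}(1,\tfrac12,\tfrac12,\ldots),\qquad\mathcal S_\lambda=\lambda(I-(Z^\top)^2)\operatorname{diag}(\lambda+k)^{-1}\quad(\lambda\ge1).$$

Differentiation and multiplication act on Chebyshev coefficients by

$$\mathcal D=\mathcal S_0^{-1}Z^\top\operatorname{diag}(k),\qquad\mathcal M[a]=\mathcal T[\tilde a]+(I-E_0)\mathcal H[\tilde a],$$

where $\tilde a(e^{i\theta})=a(\cos\theta)$. This is a symbol of the kind allowed in Definition 1.1. Put

$$\mathcal S=\mathcal S_{N-1}\cdots\mathcal S_0,\qquad L=\mathcal S\sum_{\lambda=0}^N\mathcal M[a^\lambda]\mathcal D^\lambda .$$

The matrix $\mathcal D$ is upper triangular, and $\mathcal S$ is upper triangular with bandwidth $2N$. Hence $L$ agrees exactly with $\mathcal L$ on the leading $(n-N)\times n$ block.

By the generating function of the Chebyshev polynomials, the matrix

$$R_x=E_0(I-xZ^\top)\bigl(I-2xZ^\top+(Z^\top)^2\bigr)^{-1}$$

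has first row $(T_k(x))_k$, and its other rows vanish. So the matrix $B$ whose first $N$ rows are the boundary rows, and whose other rows vanish, is a linear combination of terms $Z^iR_x\mathcal D^\lambda$. With $Q$ the diagonal projector onto the first $n$ coordinates,

$$A_n\oplus I_N=Q(B+Z^NL)Q+I-Q .$$

The right-hand side of the discrete system is the first column of

$$G=\sum_{i<N}c_iZ^iE_0+QZ^N\mathcal S\mathcal M[f]E_0 .$$

These formulas have length $\ell^{O(1)}$. Their inverses have norm at most $2n'^2$; for the inverse in $R_x$ this follows from $|C^{(1)}_k(x)|\le k+1$.

The singular values of $Q(B+Z^NL)Q$ are those of $A_n$ together with $N$ zeros. The coefficients of the discrete solution are entries of $(A_n\oplus I_N)^{-1}G$, and its value at $x$ is the $(0,0)$ entry of $R_x(A_n\oplus I_N)^{-1}G$. Theorem 1.2 applies to each of these. ∎

**Remark.** For a fixed equation satisfying the hypotheses of [23, section 4], the stability result given there bounds $\|A_n^{-1}\|$ by a power of $n$. The cost is then polynomial in $\log(n/\varepsilon)$. A singular perturbation parameter enters the cost only through its number of bits and through $\log\kappa$.

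## 6. Future work

On a rectangle, the ultraspherical method produces sums of Kronecker products of the matrices considered here. Theorem 1.2 does not extend to this class unless PSPACE has randomized polynomial-time algorithms.

**Proposition 6.1.** *Suppose that generators $E\otimes G_1\otimes G_2$ are allowed, where each $G_i$ is $Z$, $Z^\top$ or a piecewise constant diagonal matrix. Then computing an entry of a formula to within $1/5$ is PSPACE-hard, even if the formula has one inverse and $\log\kappa=O(\ell)$.*

*Proof.* A polynomial-space Turing machine can be simulated by a finite control of polynomial size acting on a queue of $b$ bits, with $b$ polynomial. Each step removes the top bit and appends a new one.

Store the queue in a counter $0\le x<n=2^b$. Its top bit is read by testing $x\ge2^{b-1}$. The update $x\mapsto2(x\bmod2^{b-1})+\text{bit}$ can be done with a second counter, using only unit increments and decrements and comparisons with $0$ and $2^{b-1}$. Let the machine clear both counters and halt when it accepts.

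If this machine has $q$ control states, it has $\nu=qn^2$ configurations. Its transition matrix $T$ is a formula of polynomial length, and each column of $T$ has at most one nonzero entry, equal to $1$.

Put $s=1-1/(2\nu)$. Then $(I-sT)^{-1}$ has $1$-norm at most $2\nu$, and so has $2$-norm at most $2\nu^{3/2}$. Its entry linking the initial and accepting configurations is $0$ if the machine does not accept. If the machine accepts, it does so in fewer than $\nu$ steps, and the entry is at least $s^\nu\ge1/2$. ∎

An extension to partial differential equations must therefore use more than the form of the matrices. It would be interesting to know which elliptic problems admit one.

Three questions remain in one dimension. Randomness is used only to select a matrix with distinct eigenvalues in Algorithm 1, and we do not know how to remove it. We do not treat eigenvalues of non-Hermitian matrices, whose resolvents can be exponentially large in $n$. Finally, a practical version would need far sharper bounds than those of section 2, together with an analysis in floating point arithmetic.
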